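\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=22mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{nota}{Notation}
\newtheorem{exam}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}\,}
\newcommand{\PPP}{\mathscr{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tF}{\widetilde F}
\newcommand{\tz}{\widetilde\zeta}
\newcommand{\dist}{\left\|\PPP_t-\PPP\right\|_{TV}}
\newcommand{\fin}{\hfill\ensuremath{\triangleright}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf A short proof of explicit convergence bounds for regenerative
processes with nonsingular cycle length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
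Consider a regenerative process whose cycle length has a finite mean and a
nonzero absolutely continuous component. We give a short proof, using neither
coupling nor a renewal theorem, of explicit bounds on its total variation
distance from stationarity. The bounds are of order $t^{-k}$ if the cycle
length has a moment of order $k+1$ and the delay has a moment of order $k$.
They are exponential if both have an exponential moment. This is a corrected
form of a theorem of Zverkina (2016). We show by examples that both parts of
that theorem are false as printed.
\end{abstract}

\section{Introduction}

This note is about how fast a regenerative process approaches its stationary
law in total variation. In applications to queues one needs the constant as
well as the order of decay, and one wants to compute it from a few
characteristics of the cycle length.

\begin{deff}
A jointly measurable process $(X_t,\,t\ge0)$ with values in a measurable space
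is \emph{regenerative} if there are finite random times
$0\le\theta_0<\theta_1<\dots$ such that, with $\zeta_j=\theta_j-\theta_{j-1}$,
the cycles
\[
 \bigl(\zeta_j,\ (X_{\theta_{j-1}+s},\ 0\le s<\zeta_j)\bigr),\qquad j\ge1,
\]
are i.i.d.\ and independent of the \emph{delay} $\zeta_0=\theta_0$.
\end{deff}

Let $F$ be the law of $\zeta_1$ and let $\mu=\EE\zeta_1$. We use one letter for
a law and its distribution function. Let $\PPP_t$ be the law of $X_t$. For
$\mu<\infty$ the stationary law is
\begin{equation}\label{stat}
 \PPP(A)=\frac1\mu\int_0^\infty
 \PP\{X_{\theta_0+s}\in A,\ \zeta_1>s\}\ud s .
\end{equation}
The norm $\|\nu\|_{TV}$ is the total mass of $|\nu|$, so that
$\dist=2\sup_A|\PPP_t(A)-\PPP(A)|$.

For nonsingular $F$ the orders of decay are classical
\cite{Asm,Lind,Rog,Thor}. A moment of order $k+1$ gives $t^{-k}$, and an
exponential moment gives some exponential rate. The usual coupling proof finds
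a uniform component in a convolution power of $F$, and then uses Blackwell's
theorem to minorize the law of the residual lifetime. It makes repeated
coupling attempts, controls the overshoots between them, and estimates the
moments of the resulting random sum; see \cite{HR} for a detailed account. The
appeal to Blackwell's theorem leaves the constants unspecified.

Explicit constants are known under further assumptions. Kartashov \cite{Kar}
gave power bounds for certain classes of laws, including those with an
independent exponential component. Kalashnikov \cite[Ch.~6]{Kal} built a
coupling from a contraction condition in total variation (see the discussion
in \cite{BCF}). Bardet, Christen and Fontbona \cite{BCF} obtained exponential
bounds in terms of a uniform component of $F$, by a two-stage coupling and a
Lyapunov argument.

Zverkina \cite[Theorem~1]{Z} stated explicit polynomial and exponential bounds
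which require, apart from moments, only the condition
\begin{equation}\tag{$*$}
 \boxed{\ F\text{ has a nonzero absolutely continuous component, and }
 \mu<\infty.\ }
\end{equation}
\emph{That theorem is false as printed, so it cannot be proved in its original
form.} Its polynomial part claims the rate $t^{-K}$ from moments of order $K$,
whereas only $t^{-(K-1)}$ holds in general. The constants in both parts are
also too small. Counterexamples are given in Section~\ref{sec:main}. The later
papers \cite{Z2,Z3} state the exponent $K-1$; they use coupling and Lorden's
inequality, and assume a second moment and positivity conditions on the
density.

Our aim is to prove a corrected theorem in the generality of \cite{Z}, with
the best possible polynomial exponent, and with constants expressed through
moments and the overlap parameter $\varkappa$ of \cite{Z}. The proof consists
of one variance estimate and one convolution identity.
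\emph{Condition $(*)$ is assumed throughout.}

\section{Notation and main results}\label{sec:main}

\begin{nota}
Let $\tF$ be the law with density $(1-F(s))/\mu$ on $[0,\infty)$. Let $\tz$
have law $\tF$ and be independent of all the $\zeta_j$. Put
$S_j=\zeta_1+\dots+\zeta_j$ and $S_0=0$. \fin
\end{nota}

\begin{nota}
As in \cite{Z}, let $\Phi$ be the measure with density $\min(F',\tF')$, and
put
\[
 \varkappa=\Phi([0,\infty)),\qquad \Psi=F-\Phi,\qquad
 \mathfrak P_a=\int e^{as}\,\Psi(\mathrm{d}s).
\]
Thus $\Phi\le F$ and $\Phi\le\tF$ as measures. Since $F(s)<1$ wherever
$F'(s)>0$, condition $(*)$ gives $\varkappa>0$. \fin
\end{nota}

\begin{nota}\label{n:T}
Fix any $\ell>0$ with $\PP\{\tz>\ell\}\le1/12$, and put
\[
 n=\left\lceil\frac{256\,(1+\ell/\mu)^2}{\varkappa^3}\right\rceil,
 \qquad T=S_n+\tz .
\]
Our constants are expressed through moments of $T$. \fin
\end{nota}

\begin{thm}\label{main}
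Under $(*)$ we have $\dist\to0$ as $t\to\infty$, and the following bounds hold
for all $t\ge0$.

\textbf{1.} If $k>0$, $\EE\zeta_0^k<\infty$ and $\EE\zeta_1^{k+1}<\infty$, then
\[
 \dist\le 8\,\frac{\EE(L+\zeta_0)^k}{(L+t)^k},
 \qquad\text{where }\ L=\max\bigl(10k,\,10^{1/k}\bigr)\,(\EE T^k)^{1/k}.
\]

\textbf{2.} If $\alpha>0$ and $\EE e^{\alpha\zeta_i}<\infty$ for $i=0,1$, then
\[
 \dist\le 2\cdot4^{a/a_0}\,\frac{\EE e^{a\zeta_0}}{e^{at}}
 \qquad\text{for }\ 0<a\le a_0=\frac{\alpha}{1+10\ln\EE e^{\alpha T}} .
\]
\end{thm}

\begin{rem}\label{r:const}
The constants are finite, and can be bounded using only $\varkappa$, $\mu$ and
the assumed moments. In part 1 we have
$\EE\tz^{\,k}=\EE\zeta_1^{k+1}/((k+1)\mu)$, and Markov's inequality allows
$\ell=(12\,\EE\tz^{\,k})^{1/k}$. Also
$\EE S_n^k\le n^k(\EE\zeta_1^{k+1})^{k/(k+1)}\le n^k\,\EE\zeta_1^{k+1}/\mu$, so
\[
 \EE T^k\le 2^k(n^k+1)\,\EE\zeta_1^{k+1}/\mu .
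\]
In part 2 put $m=\EE e^{\alpha\zeta_1}$. Then
$\widetilde m=\EE e^{\alpha\tz}=(m-1)/(\alpha\mu)$, one may take
$\ell=\alpha^{-1}\ln(12\widetilde m)$, and
$\EE e^{\alpha T}=m^n\widetilde m$. The numerical factors have not been
optimized. \fin
\end{rem}

For comparison, here are the two assertions of \cite[Theorem~1]{Z}.
\begin{itemize}
\item[(Z1)] If $\EE\zeta_i^K<\infty$ for $i=0,1$ and $1\le k\le K$, then
$\dist\le2Ct^{-k}$, where
\[
 C=\sum_{j\ge1}(1-\varkappa)^{j-1}\Bigl[\varkappa(j+1)^{k-1}\,\EE\zeta_0^k
 +\bigl(\varkappa j(j+2)^{k-1}+(j+1)^{k-1}\bigr)\EE\zeta_1^k\Bigr].
\]
(The exponent of $t$ is misprinted there as $\alpha$; the argument given there
is for $k$.)
\item[(Z2)] If $\EE e^{\alpha\zeta_i}<\infty$ for $i=0,1$ and some $\alpha>0$,
then for some $a>0$ we have $\mathfrak P_a<1$ and
\[
 \dist\le2\,\frac{\mathfrak P_a}{1-\mathfrak P_a}\,
 \frac{\EE e^{a\zeta_0}}{e^{at}} .
\]
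\end{itemize}

\begin{rem}
If $\varkappa<1/2$, Theorem~\ref{main} gives (Z2) exactly as stated. Indeed,
$\mathfrak P_a\downarrow1-\varkappa$ as $a\downarrow0$. So for small $a$ we
have $\mathfrak P_a<1$ and
$4^{a/a_0}\le(1-\varkappa)/\varkappa\le\mathfrak P_a/(1-\mathfrak P_a)$. \fin
\end{rem}

The next three examples show why (Z1) and (Z2) have to be changed in general.
In each of them $\zeta_0=0$ and $X_t=t-\max\{S_j:S_j\le t\}$ is the backward
renewal time. Then $\PPP=\tF$ by \eqref{stat}. Since $X_t\le t$, the set
$(t,\infty)$ gives
\begin{equation}\label{lower}
 \dist\ge2\bigl(1-\tF(t)\bigr).
\end{equation}

\begin{exam}[the exponent in (Z1)]\label{ex1}
Given $K\ge1$ and $k>K-1$, choose $r\in(K,k+1)$ and let $1-F(s)=(1+s)^{-r}$.
Then $\EE\zeta_1^K<\infty$ and $1-\tF(t)=(1+t)^{1-r}$. By \eqref{lower},
$t^k\dist\to\infty$. So (Z1) fails for $k=K$ whatever the constant, and the
order $k+1$ of the moment in Theorem~\ref{main} cannot be lowered. \fin
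\end{exam}

\begin{exam}[the constant in (Z1)]\label{ex2}
For $0<\varepsilon\le1/8$, let $F$ be the sum of an atom of mass
$1-2\varepsilon$ at $1$ and Lebesgue measure on
$[1-\varepsilon,1+\varepsilon]$. Then
\[
 \mu=1,\qquad \operatorname{Var}\zeta_1=\tfrac23\varepsilon^3,\qquad
 \varkappa=\int_{1-\varepsilon}^{1+\varepsilon}(1-F(s))\ud s=\varepsilon .
\]
Take $j=\lfloor\varkappa^{-3}/200\rfloor$ and
$t=j+\frac12\ge\varkappa^{-3}/400$. By Chebyshev's inequality,
$|S_j-j|\le\frac18$ with probability at least $\frac34$. On this event
$S_j\le t<S_{j+1}$, so $X_t\in[\frac38,\frac58]$. This interval has stationary
probability $\frac14$. Hence $\dist\ge1$ at this time $t$.

A valid bound $2Ct^{-k}$ therefore needs $C$ of order at least
$\varkappa^{-3k}$ as $\varkappa\to0$. The constant in (Z1) is
$O(\varkappa^{-k})$. Thus (Z1) fails for every $k\ge1$, even for bounded
cycles. In the same way, a valid bound $8e^{-at}$ needs $a=O(\varkappa^3)$.

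For these laws Theorem~\ref{main}, with $\ell=2$ and $\alpha=1$, has
$T\le2(n+1)$. So $L$ and $1/a_0$ are $O(\varkappa^{-3})$, and the power of
$\varkappa$ in the theorem is the best possible. \fin
\end{exam}

\begin{exam}[the constant in (Z2)]
Let $F$ have density $\frac12e^{-s}+e^{-2s}$. Then $\tF$ has density
$\frac23(e^{-s}+e^{-2s})$, and the density of $\Psi$ is at most
$\frac13e^{-2s}$. By \eqref{lower}, $\dist\ge\frac43e^{-t}$. Letting
$t\to\infty$ in (Z2) forces $a\le1$. But then $\mathfrak P_a\le\frac13$, and
(Z2) gives $\dist\le1$. This is false for small $t>0$. \fin
\end{exam}

\section{Idea of the proof of Theorem \ref{main}}

\subsection{A contraction in place of a coupling}

The construction in \cite{Z} tries to match a cycle of law $F$ with a
stationary delay of law $\tF$. After each failure it redraws the stationary
copy. The times of redrawing are generated jointly with that copy, so it need
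not have law $\PPP$ at a fixed time. This is the gap behind
Examples~\ref{ex1} and~\ref{ex2}.

We compare $S_n$ with $S_n+\tz$ instead. For a measure $\nu$ and a function
$g$, write $\nu*g(t)=\int g(t-s)\,\nu(\mathrm{d}s)$. Let $g(t)$ be the error
$\PPP_t(A)-\PPP(A)$ for the process without delay. Up to tail probabilities,
regeneration gives $g\approx F^{*n}*g$, and the stationarity of the delay
$\tF$ gives $\tF*g\approx0$. Hence
\[
 g\approx\Delta*g,\qquad\text{where }\ \Delta=F^{*n}-F^{*n}*\tF .
\]
If $\|\Delta\|_{TV}\le\frac12$, then convolution with $\Delta$ is a
contraction in the supremum norm. It remains one when the norm carries a weight
that grows slowly enough. Both parts of Theorem~\ref{main} follow by choosing
the weight. Weights of the form $(1+\varepsilon t)^k$ already appear
in~\cite{Kar}.

\subsection{The choice of $n$}

It remains to see that a bounded shift changes the law of $S_n$ only a little.
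Qualitatively this is well known, and so is its use in renewal theory
\cite{Lind,LR,Thor}. We need a bound in terms of $\varkappa$, and obtain it as
follows.

Let $v(x)=\EE u(x+S_n)$, with $u$ bounded and continuous. One summand has
little influence on $u(x+S_n)$; this is Hoeffding's projection inequality
\cite{Hoe}, whose one-line proof we include. It follows that each value of $v$
is nearly attained by $y\mapsto\EE u(y+S_{n-1})$ on a set of substantial
measure. There is room for only a limited number of well separated values of
this kind. Since $v$ takes all intermediate values, its oscillation is small.

\section{Implementation of the idea}

\begin{thm}\label{weight}
Assume $(*)$. Let $w:[0,\infty)\to[1,\infty)$ be nondecreasing, with
$w(s+t)\le w(s)w(t)$ and $\EE w(T)\le10/9$. Then for $0<\gamma\le1$ and
$t\ge0$,
\[
 \dist\le2\cdot4^\gamma\,\frac{\EE w(\zeta_0)^\gamma}{w(t)^\gamma}.
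\]
\end{thm}

\begin{proof}
\textbf{1.} \emph{We show that $\|\Delta\|_{TV}\le\frac12$.}
Let $u:\mathbb R\to[0,1]$ be continuous, and put
\[
 v(x)=\EE u(x+S_n),\qquad v_1(x)=\EE u(x+S_{n-1}).
\]
These functions are continuous, so $J=v([0,\ell])$ is an interval.

Let $c=v(x)$ with $x\in[0,\ell]$. Put $Y=u(x+S_n)-c$ and
$Y_i=\mathbf E(Y\mid\zeta_i)=v_1(x+\zeta_i)-c$ for $1\le i\le n$. The $Y_i$
are i.i.d.\ and centred, and $\EE YY_i=\EE Y_i^2$. Therefore
\[
 0\le\EE(Y-Y_1-\dots-Y_n)^2=\EE Y^2-n\,\EE Y_1^2\le\tfrac14-n\,\EE Y_1^2 .
\]
Let $\eta=(n\varkappa)^{-1/2}$ and $D=\{s:|v_1(x+s)-c|\le\eta\}$. Chebyshev's
inequality gives $F(D^{\mathsf c})\le\varkappa/4$. Hence
\[
 \tF(D)\ge\Phi(D)\ge\varkappa-F(D^{\mathsf c})\ge\tfrac34\varkappa .
\]
The density of $x+\tz$ is at most $p(y)=\1(y\ge0)\,(1-F(y-\ell))/\mu$. This
function does not depend on $x$, and its integral is $1+\ell/\mu$. Thus
\[
 \tfrac34\varkappa\le\int\1\bigl(|v_1(y)-c|\le\eta\bigr)\,p(y)\ud y
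 \qquad\text{for every }c\in J .
\]
Integrating over $c\in J$ gives
$\frac34\varkappa|J|\le2\eta(1+\ell/\mu)$, that is,
\begin{equation}\label{osc}
 \max_{[0,\ell]}v-\min_{[0,\ell]}v\le
 \frac83\cdot\frac{1+\ell/\mu}{\sqrt{n\varkappa^3}} .
\end{equation}
So far $n$ and $\ell$ could have been arbitrary. With the values of
Notation~\ref{n:T}, the right side is at most $\frac16$, and so
\[
 \Bigl|\int u\ud\Delta\Bigr|=\bigl|v(0)-\EE v(\tz)\bigr|
 \le\tfrac16+\PP\{\tz>\ell\}\le\tfrac14 .
\]
As $\Delta$ has total mass zero, $\|\Delta\|_{TV}$ is twice the supremum of
the left side over such $u$.

\medskip\noindent
\textbf{2.} \emph{The convolution inequality.}
Fix a measurable set $A$. Put $g(t)=\PP\{X_{\theta_0+t}\in A\}-\PPP(A)$ for
$t\ge0$, and $g(t)=0$ for $t<0$. The process $X_{\theta_j+\,\cdot}$ is
independent of $S_j$ and has the law of $X_{\theta_0+\,\cdot}$. So for
$t\ge0$,
\[
 h_j(t):=g(t)-F^{*j}*g(t)
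 =\mathbf E\bigl[\bigl(\1(X_{\theta_0+t}\in A)-\PPP(A)\bigr)\1(S_j>t)\bigr].
\]
In particular $|h_j(t)|\le\PP\{S_j>t\}$, and $\int_0^\infty h_1(s)\ud s=0$ by
\eqref{stat}. By Fubini's theorem,
\[
 \mu\,\tF*g(t)=\int_0^tg(s)\bigl(1-F(t-s)\bigr)\ud s
 =\int_0^th_1(s)\ud s=-\int_t^\infty h_1(s)\ud s .
\]
Hence $|\tF*g(t)|\le\PP\{\tz>t\}$ for $t\ge0$, while $\tF*g(t)=0$ for $t<0$.
Now use the identity
\[
 g=\Delta*g+h_n+F^{*n}*(\tF*g).
\]
At the point $t$, the last two terms are bounded in modulus by $\PP\{S_n>t\}$
and $\PP\{S_n\le t<T\}$ respectively. Therefore
\begin{equation}\label{key}
 |g(t)|\le|\Delta|*|g|\,(t)+\PP\{T>t\},\qquad t\ge0 .
\end{equation}

\medskip\noindent
\textbf{3.} \emph{The weight.}
The measure $|\Delta|$ is at most the sum of the laws of $S_n$ and $T$, and
$S_n\le T$. So
\[
 \int w\ud|\Delta|\le\|\Delta\|_{TV}+2\bigl(\EE w(T)-1\bigr)
 \le\tfrac12+\tfrac29=\tfrac{13}{18}.
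\]
Fix $t_0\ge0$ and let $M=\sup_{0\le t\le t_0}w(t)|g(t)|$, which is finite.
Multiply \eqref{key} by $w(t)$, and use $w(t)\le w(s)w(t-s)$ for
$0\le s\le t$ together with $w(t)\PP\{T>t\}\le\EE w(T)$. This gives
$M\le\frac{13}{18}M+\frac{10}9$, that is, $M\le4$. Since $t_0$ is arbitrary
and $|g|\le1$,
\[
 |g(t)|\le|g(t)|^\gamma\le\bigl(4/w(t)\bigr)^\gamma,\qquad t\ge0 .
\]

\medskip\noindent
\textbf{4.} \emph{The delay.}
Conditioning on $\zeta_0$ gives
\begin{equation}\label{delay}
 |\PPP_t(A)-\PPP(A)|\le\mathbf E\bigl[\1(\zeta_0>t)+|g(t-\zeta_0)|\bigr].
\end{equation}
The expression in brackets is at most $(4w(\zeta_0)/w(t))^\gamma$. For
$\zeta_0>t$ this holds because $w$ is nondecreasing. For $\zeta_0\le t$ it
follows from step 3 and $w(t)\le w(\zeta_0)w(t-\zeta_0)$. Taking the supremum
over $A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Iterating \eqref{key} gives
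$|g(t)|\le\int_{[0,t]}\PP\{T>t-s\}\,R(\mathrm{d}s)$, where the measure
$R=\sum_{j\ge0}|\Delta|^{*j}$ has mass at most $2$. This bound does not depend
on $A$, and it tends to $0$ by dominated convergence. By \eqref{delay},
$\dist\to0$. For the two rates, note that $e^{1/10}\le10/9$.

\textbf{1.} Take $w(t)=(1+t/L)^k$. If $k\ge1$, Minkowski's inequality gives
$\EE w(T)\le(1+\frac1{10k})^k\le e^{1/10}$. If $k<1$, then
$\EE w(T)\le1+\EE T^k/L^k\le\frac{11}{10}$. Apply Theorem~\ref{weight} with
$\gamma=1$.

\textbf{2.} Take $w(t)=e^{a_0t}$. Since $a_0\le\alpha$, Jensen's inequality
gives $\EE w(T)\le(\EE e^{\alpha T})^{a_0/\alpha}\le e^{1/10}$. Apply
Theorem~\ref{weight} with $\gamma=a/a_0$.
\end{proof}

\section{Application to queueing theory}

For a queue, $\varkappa$ may be hard to compute. Following \cite{Z}, suppose
that $\zeta_j=\xi_j+\beta_j$, where the idle period $\xi_j$ and the busy period
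$\beta_j$ are independent. Suppose that the law $G$ of $\xi_j$ is known and
satisfies $(*)$, with mean $\mu_G$ and overlap parameter $\varkappa_G$, and
that $\EE\beta_1<\infty$.

Then both theorems hold with the same $\ell$ and with
\[
 n=\bigl\lceil256\,(1+\ell/\mu_G)^2\varkappa_G^{-3}\bigr\rceil .
\]
To see this, apply \eqref{osc} to the law $G$ and to the continuous function
$x\mapsto\EE u(x+\beta_1+\dots+\beta_n)$ in place of $u$. The function $v$ is
unchanged, so its oscillation on $[0,\ell]$ is again at most $\frac16$. The
value of $n$ was used nowhere else. By Remark~\ref{r:const}, the busy period
now enters the bounds only through its moments.

For example, take the $M/G/1$ queue started empty, with arrival rate $\lambda$,
load $\rho<1$ and finite second moment $b_2$ of the service time. Let $X_t$ be
the queue length or the workload. The idle period is exponential, so
$\varkappa_G=1$ and $\mu_G=1/\lambda$. The standard busy period formulas
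$\EE\beta_1=\rho/(\lambda(1-\rho))$ and $\EE\beta_1^2=b_2/(1-\rho)^3$ give
\[
 \mu=\frac1{\lambda(1-\rho)},\qquad
 \widetilde\mu:=\EE\tz=\frac1\lambda+\frac{\lambda b_2}{2(1-\rho)^2}.
\]
With $k=1$, $\ell=12\widetilde\mu$ and
$n=\lceil256(1+12\lambda\widetilde\mu)^2\rceil$, we obtain
\[
 \dist\le\frac{80\,(n\mu+\widetilde\mu)}{t},\qquad t>0 .
\]

\end{document}
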